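# The square root is the critical resolution for empirical checkerboard copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directed dependence measures are functionals of conditional distributions, which the empirical checkerboard copula estimates on a grid of resolution $N$. For arbitrary copulas, consistency has been known for $N=\lfloor n^s\rfloor$ with $s<1/2$. This excludes the value $s=1/2$ used in practice. We find the exact range of resolutions $N(n)\to\infty$ for two modes of convergence. The estimator is strongly consistent in the metric $D_1$ for all distributions if and only if $N=o(n)$. For nondecreasing $N$, almost all of its conditional distributions converge with probability one, for all distributions, if and only if $N=O(\sqrt n)$. Beyond this threshold they diverge almost everywhere for a typical copula. The positive results allow ties and data-dependent resolutions. We also determine how much regularity is needed to use an exponent $s>1/2$.

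**Introduction**

The dependence estimator *qad* is computed at a resolution of order $\sqrt n$, but its consistency theory stops just short of this value. The estimator aggregates the empirical copula $A_n$ to an $N\times N$ checkerboard $\mathscr{CB}_N(A_n)$ and evaluates the measure $\zeta_1$ of Trutschnig [1] there. Junker, Griessenberger and Trutschnig [2, Theorem 4.9] proved that $D_1(\mathscr{CB}_N(A_n),A)\to0$ almost surely if the distribution is continuous with copula $A$ and $N=\lfloor n^s\rfloor$, $0<s<1/2$. They left open the case $s\ge1/2$ and the case of distributions with atoms.

Their estimator was extended to several predictors in [3]. Ansari, Langthaler, Fuchs and Trutschnig [4] strengthened the conclusion, in the same range of $s$, to *weak conditional convergence* [5], that is, weak convergence of almost all conditional distributions. Schärer and Trutschnig [6] obtained uniform convergence for $s<1/2$ when the Markov kernel is continuous. Ansari and Wiesel [7] proved the $D_1$-rate $n^{-1/3}$ for Lipschitz kernels at the cube-root resolution. Finer grids are studied in [8], but in the uniform metric, which does not control conditional distributions. The argument of [2] bounds the stochastic error by a multiple of $N\sup|A_n-A|$ and reaches only $N=o(\sqrt{n/\log\log n})$.

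**Results and Discussion**

Throughout, $N=N(n)\to\infty$. For distributions with atoms, $A$ denotes the bilinear extension of the subcopula.

*Consistency in $D_1$.* The theorem of [2] holds for every distribution and every $N=o(n)$, however $N$ is chosen from the data. For a continuous distribution and deterministic $N$, this condition is also necessary unless $A$ is completely dependent (Theorem 4.3).

*Convergence of the conditional distributions.* This is our main result (Theorem 5.8). For nondecreasing $N$, almost sure weak conditional convergence holds for every distribution if and only if $N=O(\sqrt n)$. No iterated logarithm appears, and the resolution of *qad* has the largest admissible order. For all other nondecreasing $N$ and a typical copula, almost every estimated conditional distribution accumulates at every point mass. Without monotonicity, we characterize the admissible sequences among those with $N=o(n/\log n)$.

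*Regular copulas.* Let $N=\lfloor n^s\rfloor$ with $0<s<1$. Weak conditional convergence holds for all kernels that are $\gamma$-Hölder in the mean if and only if $2s(1-\gamma)<1$ (Theorem 6.2).

*Related ideas.* The $D_1$ result is a rank version of the universal consistency of partitioning estimates [9], and its proof uses the standard tools of that theory. Deriving pointwise consistency from Lebesgue's differentiation theorem is also classical [10]. Our criterion for weak conditional convergence is a stochastic counterpart of the cone condition of Nagel and Stein [11] and of Bellow, Jones and Rosenblatt [12]. The category argument follows a pattern of del Junco and Rosenblatt [13]. The trade-off with regularity is analogous to the tangential limits in [14].

## 1 Mathematical description of the approach

The strip of the checkerboard containing $x$ is built from observations in a window of length about $1/N$. This window is located at the sample quantile $Q_n(x)$. The distance from $Q_n(x)$ to $x$ is infinitely often of order $\sqrt{\log\log n/n}$. At $N=\sqrt n$ this is an unbounded number of window lengths, so Lebesgue's theorem does not apply. Instead of following one point $x$, we fix an interval and measure the set of all $x$ whose quantile ever visits it. Doob's inequality bounds this set without logarithmic loss.

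Section 2 fixes notation, and Section 3 decomposes the estimator. Section 4 treats $D_1$. The main result is proved in Section 5, and Section 6 concerns regular copulas.

## 2 Notation and preliminaries

Let $\mathscr C$ be the set of bivariate copulas, $\Pi$ the product copula, and $\lambda$ Lebesgue measure. For $B\in\mathscr C$ with Markov kernel $K_B$, let $k_B(x)$ be the distribution function $y\mapsto K_B(x,[0,y])$.

We write $\|\cdot\|$ for the norm of $L^1([0,1])$. On distribution functions of laws on $[0,1]$, this norm metrizes weak convergence. If random variables $\xi,\xi'$ have distribution functions $\psi,\psi'$, then $\|\psi-\psi'\|\le\mathbf E|\xi-\xi'|$. Put

$$D_1(B,B')=\int_0^1\|k_B(x)-k_{B'}(x)\|\,dx,\qquad \zeta_1(B)=3D_1(B,\Pi).$$

The space $(\mathscr C,D_1)$ is complete, and $D_1$-convergence implies uniform convergence [1]. A sequence $B_n$ converges *weakly conditional* to $B$ if $\|k_{B_n}(x)-k_B(x)\|\to0$ for $\lambda$-a.e. $x$. This implies $D_1$-convergence. A copula is *completely dependent* if almost all its conditional distributions are point masses.

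For $x\in(0,1]$, let $S_N(x)$ be the interval $(\frac{i-1}N,\frac iN]$ containing $x$, and put $P_Nf(x)=N\int_{S_N(x)}f\,d\lambda$. Acting on the first variable, $P_N$ is a contraction of $L^1([0,1]^2)$. By density of the continuous functions, $P_Nf\to f$ in that space.

The checkerboard $\mathscr{CB}_N(B)$ spreads the $B$-mass of each grid square uniformly over that square. The distribution functions $k_{\mathscr{CB}_N(B)}(x)$ and $P_Nk_B(x)$ agree at all multiples of $1/N$, so

$$\|k_{\mathscr{CB}_N(B)}(x)-P_Nk_B(x)\|\le 1/N. \tag{1}$$

A *resolution sequence* is a sequence $N=N(n)$ of positive integers tending to infinity. This requirement is needed for consistency: if $N(n)=N_0$ infinitely often, any limit is an $N_0$-checkerboard.

## 3 Empirical checkerboards for general samples

Let $(X_t,Y_t)$, $t\ge1$, be independent with an arbitrary distribution function $H$ and marginals $F,G$. With additional independent uniform variables $W_t,W_t'$, set

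$$U_t=(1-W_t)F(X_t-)+W_tF(X_t),\qquad V_t=(1-W_t')G(Y_t-)+W_t'G(Y_t).$$

Then $U_t$ and $V_t$ are uniform, and $X_t=F^-(U_t)$ almost surely, where $F^-$ is the quantile function [15]. We call the distribution function $A$ of $(U_t,V_t)$ *the copula of $H$*. It is the bilinear extension of the subcopula of $H$, and it is the unique copula if $H$ is continuous.

Let $b_t$ be the distribution function of the uniform law on $[G(Y_t-),G(Y_t)]$, possibly a point mass. Let $\kappa(X_t)=\mathbf E(b_t\mid X_t)$ be the conditional distribution function of $V_t$ given $X_t$. Since $W_t$ is independent of $(X_t,V_t)$, we may use the version

$$k:=k_A=\kappa\circ F^-.$$

Write $F_n,G_n,\Gamma_n$ for the empirical distribution functions of the first $n$ values of $X_t,Y_t,U_t$. Let $Q_n(x)$ be the $\lceil nx\rceil$-th smallest of $U_1,\dots,U_n$. Almost surely, $Q_n(x)\to x$ uniformly and $r_n:=\sup|G_n-G|\to0$.

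As in [2], the empirical copula $A_n$ spreads mass $1/n$ uniformly over $I_{n,t}\times J_{n,t}$ for each $t\le n$, where

$$I_{n,t}=(F_n(X_t-),F_n(X_t)],\qquad J_{n,t}=(G_n(Y_t-),G_n(Y_t)].$$

We abbreviate $k_{n,N}=k_{\mathscr{CB}_N(A_n)}$ and define

$$w_t(x)=\frac Nn\,\frac{\lambda(S_N(x)\cap I_{n,t})}{\lambda(I_{n,t})},\qquad R_{n,N}(x)=\sum_{t=1}^n w_t(x)\bigl(b_t-\kappa(X_t)\bigr).$$

The weights depend only on $X_1,\dots,X_n$. They satisfy $0\le w_t\le N/n$, $\sum_tw_t=1$ and $\int w_t\,d\lambda=1/n$.

**Lemma 3.1.** *For all $n,N$ and $x\in(0,1]$,*

$$\Bigl\|k_{n,N}(x)-\sum_tw_t(x)b_t\Bigr\|\le\frac1N+r_n,\qquad \sum_tw_t(x)b_t=P_N(k\circ Q_n)(x)+R_{n,N}(x).$$

*Proof.* Let $b_{n,t}$ be the distribution function of the uniform law on $J_{n,t}$. Then $P_Nk_{A_n}=\sum_tw_tb_{n,t}$. The endpoints of $J_{n,t}$ are within $r_n$ of $G(Y_t-)$ and $G(Y_t)$, so $\|b_{n,t}-b_t\|\le r_n$. Together with (1), this gives the inequality.

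For $u\in I_{n,t}$ we have $X_t=F_n^-(u)=F^-(Q_n(u))$, and hence $\kappa(X_t)=k(Q_n(u))$. Therefore $\sum_tw_t\kappa(X_t)=P_N(k\circ Q_n)$. ∎

The term $P_N(k\circ Q_n)$ has the same form with and without ties. The next lemma controls the remainder.

**Lemma 3.2.** *With probability one, for all large $n$ and all $N\le n$,*

$$\int_0^1\|R_{n,N}\|\,d\lambda\le\frac12\sqrt{\frac Nn}+2\sqrt{\frac{\log n}n},\qquad \sup_x\|R_{n,N}(x)\|\le3\sqrt{\frac{N\log n}n}.$$

*Proof.* Condition on $X_1,\dots,X_n$. The $b_t$ are independent with means $\kappa(X_t)$, and each $b_t(y)$ has variance at most $1/4$. Since $\sum_tw_t^2\le N/n$, the conditional mean of $\|R_{n,N}(x)\|$ is at most $\frac12\sqrt{N/n}$.

We use McDiarmid's inequality [16]: a function of independent variables that changes by at most $c_t$ in its $t$-th argument exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/\sum c_t^2)$. For the integral, take $c_t=1/n$ and $\tau=2\sqrt{\log n/n}$. For a single strip, take $c_t=w_t(x)$ and $\tau=2\sqrt{N\log n/n}$. Each of these at most $2n^2$ events has probability at most $n^{-8}$, so the Borel–Cantelli lemma applies. ∎

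**Lemma 3.3.** *Let $g:[0,1]\to[0,1]$ be measurable. With probability one, for all large $n$ and all intervals $J\subseteq[0,1]$,*

$$\frac12\int_Jg\,d\lambda-\frac{5\log n}n\le\frac1n\sum_{t=1}^n g(U_t)\mathbf 1_J(U_t)\le2\int_Jg\,d\lambda+\frac{5\log n}n. \tag{2}$$

*In particular, for all large $n$ and all $1\le M\le n/(11\log n)$,*

$$\#\{t\le n:U_t\in J\}\le n/M+2\quad\Longrightarrow\quad\lambda(J)\le3/M. \tag{3}$$

*Proof.* Let $\Sigma$ be a sum of independent $[0,1]$-valued variables with $\mathbf E\Sigma=\mu$. By convexity, $\mathbf Ee^{\Sigma}\le e^{2\mu}$ and $\mathbf Ee^{-\Sigma}\le e^{-\mu/2}$. Hence $\mu/2-4\log n\le\Sigma\le2\mu+4\log n$ except with probability $2n^{-4}$.

Apply this to the at most $n^2$ intervals with endpoints in $n^{-1}\mathbf Z$, and use the Borel–Cantelli lemma. Approximating $J$ from inside and outside by such intervals costs at most $4/n$, which proves (2). The lower bound for $g=1$ gives (3). ∎

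For later use, fix continuous maps $\varphi_m:[0,1]\to L^1([0,1])$, $m\in\mathbf N$, such that

$$g_m(u):=\|k(u)-\varphi_m(u)\|\quad\text{satisfies}\quad\int_0^1g_m\,d\lambda\le4^{-m}. \tag{4}$$

Then $g_m\to0$ almost everywhere. We set $g_m=0$ outside $[0,1]$.

## 4 Consistency with respect to $D_1$

We begin with an upper bound that holds for all resolutions at once.

**Lemma 4.1.** *With probability one there is a sequence $\varepsilon_n\to0$ such that, for all $N\le n$,*

$$D_1(\mathscr{CB}_N(A_n),A)\le\int_0^1\|P_Nk-k\|\,d\lambda+\frac1N+\frac12\sqrt{\frac Nn}+\varepsilon_n.$$

*Proof.* By Lemma 3.1 and the contraction property, for every $N$ the left side is at most

$$\frac1N+r_n+\int\|R_{n,N}\|\,d\lambda+\int\|k\circ Q_n-k\|\,d\lambda+\int\|P_Nk-k\|\,d\lambda. \tag{5}$$

The fourth term is bounded by

$$\frac1n\sum_{t\le n}g_m(U_t)+\int\|\varphi_m\circ Q_n-\varphi_m\|\,d\lambda+\int g_m\,d\lambda.$$

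Almost surely this has limit at most $2\cdot4^{-m}$ for every $m$, so the fourth term tends to zero. Lemma 3.2 bounds the third term. ∎

For the converse put $v(A)=\int_0^1\int_0^1K_A(x,[0,y])(1-K_A(x,[0,y]))\,dx\,dy$. This vanishes exactly when $A$ is completely dependent.

**Lemma 4.2.** *If $H$ is continuous, then for all $n$ and $N$,*

$$\mathbf E\,D_1(\mathscr{CB}_N(A_n),A)\ge\frac{v(A)}{n/N+2}-\frac1N-\mathbf Er_n.$$

*Proof.* Condition on $X_1,\dots,X_n$ and fix $x,y$. The $b_t(y)$ are independent Bernoulli variables with means $p_t=K_A(U_t,[0,y])$. Averaging out all but one of them by Jensen's inequality gives, for every constant $c$ and every $t$,

$$\mathbf E\Bigl|\sum_iw_i(x)b_i(y)-c\Bigr|\ge\inf_{c'}\mathbf E|w_t(x)b_t(y)-c'|\ge w_t(x)p_t(1-p_t).$$

At most $n/N+2$ weights are nonzero. The left side is therefore at least $(n/N+2)^{-1}\sum_tw_t(x)p_t(1-p_t)$. Take $c=K_A(x,[0,y])$, integrate over $x$, $y$ and the $X_t$, and apply Lemma 3.1. ∎

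**Theorem 4.3.** *(a) Let $H$ be arbitrary. With probability one, every resolution sequence with $N(n)/n\to0$ satisfies*

$$D_1(\mathscr{CB}_{N(n)}(A_n),A)\to0\qquad\text{and}\qquad\zeta_1(\mathscr{CB}_{N(n)}(A_n))\to\zeta_1(A).$$

*(b) Let $H$ be continuous and $N$ a deterministic resolution sequence. If $A$ is completely dependent, $D_1$-convergence holds almost surely with no further condition. Otherwise $N(n)/n\to0$ is necessary, even for $D_1$-convergence in probability.*

*Proof.* Part (a) follows from Lemma 4.1 and $|\zeta_1(B)-\zeta_1(A)|\le3D_1(B,A)$. In (b), complete dependence gives $R_{n,N}=0$, so (5) tends to zero. Otherwise $v(A)>0$. Since $D_1\le1$ and $\mathbf Er_n\to0$, Lemma 4.2 gives the necessity. ∎

Taking $A=\Pi$ shows that $N=o(n)$ is also necessary for the estimator of $\zeta_1$ to be consistent for all copulas.

## 5 Weak conditional convergence

We first reduce the problem to averages of $k$ around the sample quantile. For $q\in[0,1]$ and a distribution function $\psi$ on $[0,1]$, set

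$$\operatorname{osc}(q,N,\psi)=N\int_{[0,1]\cap(q-3/N,\,q+3/N)}\|k(u)-\psi\|\,du.$$

**Lemma 5.1.** *With probability one, the following holds for every resolution sequence with $N=o(n/\log n)$, all points $x_n\in(0,1]$ and every $\psi$:*

$$\limsup_n\|k_{n,N}(x_n)-\psi\|\le2\limsup_n\operatorname{osc}(Q_n(x_n),N,\psi).$$

*Proof.* Let $\Phi$ be a countable dense set of distribution functions on $[0,1]$. Work on the event where $r_n\to0$, Lemma 3.2 holds, and Lemma 3.3 holds for $g=1$ and for all $g=\|k(\cdot)-\phi\|$ with $\phi\in\Phi$.

Given $\varepsilon>0$, choose $\phi\in\Phi$ with $\|\phi-\psi\|\le\varepsilon$, and take the corresponding $g$. Let $J$ be the smallest closed interval containing $Q_n(S_N(x_n))$. It contains $Q_n(x_n)$ and at most $n/N+2$ sample points. By (3), $\lambda(J)\le3/N$ for large $n$. By (2),

$$\begin{aligned}\|P_N(k\circ Q_n)(x_n)-\psi\|&\le\varepsilon+\frac Nn\sum_{t\le n}g(U_t)\mathbf 1_J(U_t)\\&\le7\varepsilon+2\operatorname{osc}(Q_n(x_n),N,\psi)+\frac{5N\log n}n.\end{aligned}$$

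Apply Lemmas 3.1 and 3.2, and let $\varepsilon\to0$. ∎

The next lemma replaces the law of the iterated logarithm. For an interval $I$ and a nonempty set $T\subseteq\mathbf N$, put

$$Z(I,T)=\{x\in(0,1]:Q_n(x)\in I\text{ for some }n\in T\},\qquad d(T)=\sup_{n,n'\in T}\Bigl|\frac1n-\frac1{n'}\Bigr|.$$

**Lemma 5.2.** $\ \mathbf E\,\lambda(Z(I,T))\le\lambda(I)+2\sqrt{d(T)}$.

*Proof.* We may assume $I=[a,b]\subseteq[0,1]$. By monotone convergence we may also assume that $T$ is finite, with minimum $p$ and maximum $q$. Almost surely $a$ is not a sample point, and then $Q_n(x)\in I$ implies $\Gamma_n(a)<x\le\Gamma_n(b)$. Hence

$$Z(I,T)\subseteq[\Gamma_q(a)-\delta_a,\ \Gamma_q(b)+\delta_b],\qquad\text{where }\ \delta_u=\max_{p\le n\le q}|\Gamma_n(u)-\Gamma_q(u)|.$$

The sample means $\Gamma_q(u),\Gamma_{q-1}(u),\dots,\Gamma_p(u)$ form a martingale in this order. Doob's inequality gives

$$\mathbf E\delta_u^2\le4\,\mathbf E(\Gamma_p(u)-\Gamma_q(u))^2=4u(1-u)\Bigl(\frac1p-\frac1q\Bigr)\le d(T).$$

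Since $\mathbf E(\Gamma_q(b)-\Gamma_q(a))=b-a$, the claim follows. ∎

**Definition 5.3.** For $M\in\mathbf N$, let $\nu(M)$ be the least number of closed intervals of length $M^{-2}$ that cover $\{1/n:N(n)\ge M\}$. The resolution sequence $N$ satisfies the *cone condition* if $\sup_M\nu(M)<\infty$.

If $N(n)\le c\sqrt n$ for all $n$, this set lies in $[0,c^2M^{-2}]$, so the cone condition holds.

**Theorem 5.4.** *Let $H$ be arbitrary and let $N^*$ be a deterministic sequence satisfying the cone condition. With probability one, for $\lambda$-a.e. $x$, we have $\|k_{n,N}(x)-k(x)\|\to0$ simultaneously for all resolution sequences with $N\le N^*$ and $N=o(n/\log n)$.*

*Proof.* Let $L$ bound the covering numbers of $N^*$, and let $g_m$ be as in (4). Let $O_m$ be the union of all bounded open intervals $J\subset\mathbf R$ with $\int_Jg_m\,d\lambda>2^{-m}\lambda(J)$. This open set is deterministic. The Hardy–Littlewood maximal inequality gives $\lambda(O_m)\le3\cdot2^{-m}$.

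For a component $I$ of $O_m$, put $T_I=\{n:N^*(n)\ge\lceil1/\lambda(I)\rceil\}$. By the cone condition, $T_I$ is a union of at most $L$ sets $T$ with $d(T)\le\lambda(I)^2$. Let $Z_m$ be the union of the sets $Z(I,T_I)$ over all components. Lemma 5.2 yields

$$\mathbf E\lambda(Z_m)\le\sum_I3L\lambda(I)\le9L\,2^{-m}.$$

Thus $\sum_m\lambda(Z_m)<\infty$ almost surely. On this event, almost every $x$ lies in only finitely many $Z_m$ and satisfies $g_m(x)\to0$. Fix such an $x$, an index $m$ with $x\notin Z_m$, and a sequence $N$ as in the statement.

Let $J=(Q_n(x)-3/N,\,Q_n(x)+3/N)$, and suppose that $\int_Jg_m\,d\lambda>2^{-m}\lambda(J)$. Then $J$ lies in a component $I$ of $O_m$, so $N^*(n)\ge N\ge1/\lambda(I)$. Hence $n\in T_I$ and $Q_n(x)\in I$, which contradicts $x\notin Z_m$. Consequently, for every $n$,

$$\operatorname{osc}(Q_n(x),N,k(x))\le6\Bigl(2^{-m}+\sup_{u\in J\cap[0,1]}\|\varphi_m(u)-\varphi_m(x)\|+g_m(x)\Bigr).$$

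As $n\to\infty$, the interval $J$ shrinks to $x$ and the middle term vanishes. Let $m\to\infty$ and apply Lemma 5.1. ∎

We turn to the converse. When the cone condition fails, most windows visit a suitably chosen small set.

**Lemma 5.5.** *Let $N$ be a deterministic resolution sequence such that either*

*(i) $N=o(n/\log n)$ and the cone condition fails, or*

*(ii) $N$ is nondecreasing and $\limsup N(n)/\sqrt n=\infty$.*

*Then for all $\eta\in(0,1)$ and $m\in\mathbf N$ there is a Borel set $\Delta\subseteq[0,1]$ with $\lambda(\Delta)\le\eta$ and the following property. With $\mathbf P\otimes\lambda$-probability at least $1-\eta$, there is an $n\ge m$ such that $Q_n(u)\in\Delta$ for all $u\in(0,1]$ with $|u-x|\le1/N(n)$.*

*Proof.* Assume (i), and fix an integer $L$ with $e^{-\eta L/7}<\eta$. Limits below are taken along values of $M$ with $\nu(M)\to\infty$. As $\nu(M)\le M^2$, this forces $M\to\infty$.

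Divide $(0,1]$ into $M^2$ equal intervals. At least $\nu(M)$ of them meet $\{1/n:N(n)\ge M\}$. Taking a point from every $\lfloor\nu(M)/L\rfloor$-th of these, we obtain $n_1<\dots<n_L$ with

$$N(n_i)\ge M,\qquad M^2\Bigl(\frac1{n_i}-\frac1{n_{i+1}}\Bigr)\to\infty. \tag{6}$$

In particular, $n_1\to\infty$ and $M\log n_i/n_i\to0$. With probability tending to one, (2) for $g=1$ and (3) hold at all the $n_i$.

Fix $x\in(0,1)$ and two of these indices $n<n'$. Let $\xi=n\Gamma_n(Q_{n'}(x))$. If $|Q_n(x)-Q_{n'}(x)|\le1/M$, then (2) gives, for large $M$,

$$|\xi-nx|\le2n/M+5\log n+1\le3n/M.$$

The variable $\xi$ counts how many of the $\lceil n'x\rceil$ smallest among $U_1,\dots,U_{n'}$ have index at most $n$. It is therefore hypergeometric, with variance

$$\sigma^2\sim x(1-x)\,n^2\Bigl(\frac1n-\frac1{n'}\Bigr).$$

By (6), $n/M=o(\sigma)$, and in particular $\sigma\to\infty$. Standardized hypergeometric variables are asymptotically normal whenever their variances tend to infinity [17]. Hence $\mathbf P(|\xi-nx|\le3n/M)\to0$.

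Now integrate over $x$. With $\mathbf P\otimes\lambda$-probability tending to one, the following two statements hold:

- The points $Q_{n_1}(x),\dots,Q_{n_L}(x)$ lie in $L$ different cells $(\frac{j-1}M,\frac jM]$.
- By (3), $|Q_{n_i}(u)-Q_{n_i}(x)|\le3/M$ for all $i$ whenever $|u-x|\le1/M$.

Independently of the sample, draw $\lfloor\eta M/7\rfloor$ cells uniformly with replacement. Let $\Delta$ be the closed $3/M$-neighbourhood of their union in $[0,1]$, so that $\lambda(\Delta)\le\eta$. The probability of missing $L$ given cells is

$$(1-L/M)^{\lfloor\eta M/7\rfloor}\to e^{-\eta L/7}<\eta.$$

By Fubini's theorem, for large $M$ some realization of $\Delta$ has the required property.

Assume (ii), and put $N'(n)=\min\{N(n),\lceil n^{3/4}\rceil\}$. This sequence is nondecreasing, and $N'(n)/\sqrt n$ is unbounded. For $M=N'(n)$, the set to be covered contains $\frac1n,\frac1{n+1},\dots,\frac1{2n}$. These points span a length $1/(2n)$ and have gaps of at most $n^{-2}\le M^{-2}$. Covering them takes at least $M^2/(4n)$ intervals. Thus $N'$ satisfies (i), and the conclusion for $N'$ implies the conclusion for $N\ge N'$. ∎

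The law of $(Q_n)$ does not depend on $H$, so $\Delta$ can be chosen before the distribution. We now modify a given copula on $\Delta$.

**Lemma 5.6.** *Let $(U,V)\sim B\in\mathscr C$, $z\in[0,1]$, $\eta\in(0,1)$ and $\lambda(\Delta)\le\eta$. Put $X=U$ and*

$$Y=\begin{cases}(1-\eta)z+\eta V,&U\in\Delta,\\ V,&U\notin\Delta.\end{cases}$$

*Then $(X,Y)$ has a continuous distribution function, and its copula $A$ satisfies $D_1(A,B)\le2\eta$. For samples from $(X,Y)$,*

$$Q_n(S_N(x))\subseteq\Delta\quad\Longrightarrow\quad\|k_{n,N}(x)-\mathbf 1_{[z,1]}\|\le2\eta+1/N+r_n.$$

*Proof.* The variable $Y$ has no atoms, and $|G(y)-y|\le\mathbf P(Y\ne V)\le\eta$ on $[0,1]$. Since $(U,G(Y))\sim A$, conditioning on $U$ gives $D_1(A,B)\le\mathbf E|G(Y)-V|\le2\eta$.

If $Q_n(S_N(x))\subseteq\Delta$, then every $t$ with $w_t(x)>0$ has $U_t\in\Delta$. For these $t$ we have $\|b_t-\mathbf 1_{[z,1]}\|=|G(Y_t)-z|\le2\eta$. Apply Lemma 3.1. ∎

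**Theorem 5.7.** *Let $N$ be as in Lemma 5.5. There is a dense $G_\delta$ subset of $(\mathscr C,D_1)$ such that, for samples from any copula in it, the following holds with probability one. For $\lambda$-a.e. $x$, every point mass on $[0,1]$ is a weak accumulation point of $K_{\mathscr{CB}_{N(n)}(A_n)}(x,\cdot)$.*

*Proof.* For rational $z\in[0,1]$ and $m\in\mathbf N$, consider the set of pairs consisting of a sample sequence and a point $x$ such that

$$\|k_{n,N(n)}(x)-\mathbf 1_{[z,1]}\|<1/m\quad\text{for some }n\ge m. \tag{7}$$

Let $\mathscr G_{z,m}$ be the set of copulas under which (7) has $\mathbf P\otimes\lambda$-probability greater than $1-1/m$.

This set is open. Indeed, restrict (7) to $n\le m'$. The measure of the resulting set of $x$ is a function of the ranks of the first $m'$ observations. Each rank pattern is a subset of $[0,1]^{2m'}$ whose boundary consists of samples with ties, and is thus null under every copula. By the portmanteau theorem, the restricted probability is $D_1$-continuous in the copula. Its supremum over $m'$ is lower semicontinuous.

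The set is also dense. Let $B\in\mathscr C$ and $0<\eta<1/(4m)$. Choose $m'\ge m$ such that $1/N(n)\le\eta$ for $n\ge m'$ and $\mathbf P(\sup_{n\ge m'}r_n>\eta)\le\eta$. This choice does not depend on the continuous marginal $G$. Take $\Delta$ from Lemma 5.5 for $\eta$ and $m'$, and then $A$ from Lemma 5.6. With probability at least $1-2\eta$, the norm in (7) is at most $4\eta$ for some $n\ge m'$. Hence $A\in\mathscr G_{z,m}$ and $D_1(A,B)\le2\eta$.

By Baire's theorem, $\bigcap_{z,m}\mathscr G_{z,m}$ is a dense $G_\delta$ set. The events (7) decrease in $m$, so under a copula in this set they all have probability one. Fubini's theorem gives the claim for all rational $z$. It extends to every $z$ because the set of accumulation points is closed. ∎

Theorems 5.4 and 5.7 together give the main result.

**Theorem 5.8.** *For a deterministic resolution sequence $N$, consider the property*

*(W) for every distribution function $H$, with probability one, $\mathscr{CB}_{N(n)}(A_n)$ converges weakly conditional to the copula of $H$.*

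*(a) If $N$ is nondecreasing, then (W) holds if and only if $N(n)=O(\sqrt n)$.*

*(b) If $N(n)=o(n/\log n)$, then (W) holds if and only if $N$ satisfies the cone condition.*

*Both equivalences remain true if (W) is required only for continuous $H$.*

*Proof.* A sequence with $N=O(\sqrt n)$ satisfies the cone condition and is $o(n/\log n)$. Sufficiency in both parts is therefore Theorem 5.4 with $N^*=N$. Necessity follows from Theorem 5.7. ∎

The resolution used by *qad* is random when there are ties. It equals $\hat N_n=\lfloor\sqrt{m_n}\rfloor$, where $m_n$ is the smaller of the numbers of distinct $X$-values and distinct $Y$-values [2, Supporting information 2].

**Corollary 5.9.** *For every $H$, with probability one, weak conditional convergence holds simultaneously for all resolution sequences with $N=O(\sqrt n)$. In particular, if both marginals have infinite support, then almost surely $\mathscr{CB}_{\hat N_n}(A_n)$ converges weakly conditional to $A$, and $\zeta_1(\mathscr{CB}_{\hat N_n}(A_n))\to\zeta_1(A)$.*

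*Proof.* Apply Theorem 5.4 to $N^*(n)=c\lceil\sqrt n\rceil$ for each $c\in\mathbf N$. We have $\hat N_n\le\sqrt n$, and infinite supports imply $\hat N_n\to\infty$ almost surely. ∎

**Remark 5.10.** The divergence in Theorem 5.7 comes from the displacement of the window. It disappears if the kernel is evaluated at the empirical marginal, as in the estimator of [6]. Let $H$ be continuous, $N=o(n/\log n)$ and $x\in(0,1)$. By (3), $|Q_n(\Gamma_n(x))-x|\le3/N$ for large $n$. Lemma 5.1 then gives $k_{n,N}(\Gamma_n(x))\to k(x)$ at every Lebesgue point $x$ of $k$.

## 6 Finer resolutions for regular copulas

**Definition 6.1.** For $\gamma\in(0,1]$, let $\mathscr C_\gamma$ be the set of copulas $A$ with

$$\int_0^{1-h}\|k_A(u+h)-k_A(u)\|\,du=O(h^\gamma)\qquad(h\downarrow0).$$

**Theorem 6.2.** *Let $\gamma\in(0,1]$, $s\in(0,1)$ and $N(n)=\lfloor n^s\rfloor$. Almost sure weak conditional convergence holds for every $H$ with copula in $\mathscr C_\gamma$ if and only if $2s(1-\gamma)<1$.*

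*Proof.* Suppose first that $2s(1-\gamma)<1$. For a dyadic interval $I\subseteq(0,1]$ of length $2^{-l}$, let $I^*$ be the union of $I$ and its neighbours of the same length. Set

$$\theta(I)=4^l\int_{I^*}\int_{I^*}\|k(u)-k(u')\|\,du\,du'.$$

Each pair $(u,u')$ lies in at most three of the squares $I^*\times I^*$, and only if $|u-u'|\le3\cdot2^{-l}$. Hence $\sum_I\theta(I)=O(2^{l(1-\gamma)})$. Call $I$ *bad* if $\theta(I)>l^{-2}$. There are $O(l^22^{l(1-\gamma)})$ bad intervals at level $l$.

Put $T_l=\{n:n^s\ge2^l\}$, so that $d(T_l)\le2^{-l/s}$. Let $Z_l$ be the union of the sets $Z(I,T_l)$ over the bad intervals of level $l$. By Lemma 5.2,

$$\mathbf E\lambda(Z_l)=O\bigl(l^22^{l(1-\gamma)}(2^{-l}+2^{-l/(2s)})\bigr),$$

which is summable. Write $f_l=P_{2^l}k$. Almost surely, almost every $x$ is not a dyadic rational, satisfies $f_l(x)\to k(x)$, and lies outside $Z_l$ for all $l\ge l_0(x)$. Fix such an $x$.

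For large $n$, put $q=Q_n(x)$ and define $l(n)$ by $3/N\le2^{-l(n)}<6/N$. For $l_0\le l\le l(n)$ we have $n\in T_l$, so the dyadic interval of level $l$ containing $q$ is not bad. The definition of $\theta$ now gives

$$\|f_{l+1}(q)-f_l(q)\|\le2l^{-2}\quad(l_0\le l\le l(n)),\qquad\operatorname{osc}(q,N,f_{l(n)}(q))\le6\,l(n)^{-2}.$$

For fixed $l_1\ge l_0$ we have $f_{l_1}(q)=f_{l_1}(x)$ for all large $n$. Therefore

$$\limsup_n\operatorname{osc}(Q_n(x),N,k(x))\le12\sum_{l\ge l_1}l^{-2}+6\|f_{l_1}(x)-k(x)\|.$$

Let $l_1\to\infty$ and apply Lemma 5.1.

Suppose now that $2s(1-\gamma)\ge1$, that is, $\gamma\le\gamma_0:=1-\frac1{2s}$. Then $0<\gamma_0<1$. Put $h_j=4^{-js}$, so that $2^j=h_j^{\gamma_0-1}$. Let $\Delta_j$ be the set of points of $[0,1]$ within distance $5h_j$ of $2^{-j}\mathbf Z$. Then $\lambda(\Delta_j)\le10h_j^{\gamma_0}$. Choose $j_0$ such that $\Delta=\bigcup_{j\ge j_0}\Delta_j$ has measure at most $\eta=1/10$.

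Let $A$ be the copula of Lemma 5.6 for $B=\Pi$ and $z=0$. Its kernel is constant on $\Delta$ and on the complement of $\Delta$. Summing two geometric series gives

$$\int_0^{1-h}\|k(u+h)-k(u)\|\,du\le\sum_{j\ge j_0}2(2^j+1)\min\{h,10h_j\}=O(h^{\gamma_0}).$$

Hence $A\in\mathscr C_\gamma$.

Fix $x\in(0,1)$. By the asymptotic normality of sample quantiles, $\mathbf P(Q_{4^j}(x)>x+2^{-j})$ has a positive limit. By Fatou's lemma and the Hewitt–Savage zero–one law, these events almost surely occur for infinitely many $j$.

For such a $j$, choose $p\in2^{-j}\mathbf Z$ with $x<p<Q_{4^j}(x)$. Since $Q_n(x)\to x$, there is a first $n>4^j$ with $Q_n(x)\le p$. Then $\Gamma_{n-1}(p)<x\le\Gamma_n(p)$, so $|\Gamma_n(p)-x|\le1/n$. For $u\in S_{N(n)}(x)$, at most $n/N(n)+2$ sample points therefore lie strictly between $Q_n(u)$ and $p$. If $j$ is large, (3) gives

$$|Q_n(u)-p|\le3/N(n)\le5h_j.$$

Thus $Q_n(S_{N(n)}(x))\subseteq\Delta$ for infinitely many $n$. Lemma 5.6 yields

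$$\liminf_n\|k_{n,N}(x)-\mathbf 1_{[0,1]}\|\le1/5.$$

For $x\notin\Delta$, however, $\|k(x)-\mathbf 1_{[0,1]}\|=\int_0^1G\,d\lambda\ge\frac12-\eta=\frac25$. By Fubini's theorem, convergence almost surely fails on a set of measure at least $9/10$. ∎

**Example 6.3.** If $u\mapsto K_A(u,[0,y])$ has total variation bounded uniformly in $y$, then $A\in\mathscr C_1$. This covers the Marshall–Olkin and FGM copulas, whose kernels are monotone in $u$. It also covers the completely dependent copulas induced by $u\mapsto au\bmod 1$ with $a\in\mathbf N$. For all three families simulated in [2, Section 5], the estimator therefore converges weakly conditional with probability one for every $s\in(0,1)$.
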